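# Granular Instrumental Variables with Short-Lived Factor Loadings: Identification and Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Granular instrumental variables (GIVs) with unknown factor loadings are built from a consistent estimate of the loading space. We ask how long the loadings must stay constant when the cross section is small. With $k$ latent factors besides a common time effect, the answer is $k+1$ periods. Even if the loadings are replaced that often, an explicit polynomial in the data is an exactly valid and relevant instrument, and it yields root-$T$ inference. With only $k$ periods the elasticities are not identified. If idiosyncratic volatility may also change freely, the threshold for such an instrument becomes $2k+1$. When the loadings drift with quadratic variation $q_T$, our estimator has error of order $T^{-1/2}+q_T/T$, and no estimator improves on the second term.

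## 1 Introduction

In a market with a few large participants, a shock to one of them moves the price. Such shocks can identify demand and supply elasticities if they can be separated from aggregate shocks, to which each participant has its own unobserved exposure. These exposures need not last. Banks merge, funds change their mandates, producers enter and exit, and a local market is often observed for only a few years.

Gabaix and Koijen (2024) turned idiosyncratic shocks into instruments. Their GIV is a size-weighted sum of entity-level outcomes from which the factors have been projected out. When the loadings are unknown, this projection must be estimated. Banafti and Lee (2022) and Ramachandran (2026) use principal components and let both the number of entities $n$ and the number of periods $T$ diverge. Qian (2023) fixes $n$ and allows heterogeneous coefficients, but needs the factor structure to be known.

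The closest work is Hahn, He, Liao and Zhou (2026), hereafter HHLZ. They recover the valid instruments from the bottom eigenspace of a covariance matrix and obtain root-$T$ inference with as few as $k+2$ entities. Their loadings are constant over the whole sample, and their treatment of entry and exit relies on a core of entities present from the first period to the last.

This paper asks the corresponding question about time: for how many periods must the loadings stay the same? When $n$ and the lifetime of the loadings are both bounded, neither loadings nor factors can be estimated consistently. The methods for interactive effects that we know of hold one dimension fixed by letting the other grow (Ahn, Lee and Schmidt, 2013; arXiv:2612.21985). The standard theory of time-varying loadings lets both grow (Bates, Plagborg-Møller, Stock and Watson, 2013; Su and Wang, 2017).

We give three answers, each with a converse.

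First, suppose the loadings are constant only within spells of $L$ periods. If $L\ge k+1$, a nonnegative multiple of the unknown projection has an exactly unbiased polynomial estimator. It involves one nuisance parameter, the idiosyncratic variance, which is the smallest root of an identified polynomial. This gives a root-$T$ normal estimator with no tuning parameter, and no entity has to outlive a spell. If $L\le k$, every admissible pair of elasticities can generate the same data.

Second, suppose the idiosyncratic variance can take a new value in every period. An instrument that is always valid, and is relevant under the usual conditions, exists if and only if $\min\{n-1,L\}\ge 2k+1$. We construct one that involves no nuisance parameter.

Third, suppose the loadings move in every period. Cutting the sample into windows of $k+1$ periods leaves a bias that is quadratic in the increments of the loadings. Standard inference therefore survives random-walk loadings and $o(T^{1/2})$ breaks at unknown dates. A minimax bound shows that the order of this bias cannot be reduced.

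Several ingredients come from elsewhere. Eliminating incidental parameters by exact moment restrictions is the idea of functional differencing (Bonhomme, 2012), and Jochmans (2017) removes rank-one effects with $2\times2$ determinants. For Gaussian errors, formula (8) below is the known mean of the symmetric functions of a noncentral Wishart matrix (de Waal, 1972; Shah and Khatri, 1974). It is an instance of finite free convolution (Marcus, Spielman and Srivastava, 2022; Gribinski and Marcus, 2022). Deconvolving polynomials and estimating the noise variance by a smallest root is the device of adjusted least squares (Kukush, Markovsky and Van Huffel, 2004; Usevich and Markovsky, 2016). Jacod and Podolskij (2013) use determinants over short windows to learn the rank of a changing covariance matrix. What is new here, to our knowledge, is the instruments, the two thresholds and the rate under drift.

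The gain has a cost. HHLZ restrict only contemporaneous unconditional covariances. We restrict conditional moments, which rules out serial correlation in the idiosyncratic shocks.

Section 2 explains the construction with one factor and two periods. Section 3 treats identification, inference and the number of factors in general. Section 4 shows why estimated eigenvectors fail in short spells, and then covers changing volatility and drifting loadings. Section 5 concludes. The Appendix contains an algorithm and all proofs.

*Notation.* $K$ is a positive constant that does not depend on the sample size, and wpa1 means with probability approaching one. $\|\cdot\|$ is the Frobenius norm, $M_C$ is the projection onto $\operatorname{col}(C)^\perp$, $\rho_{\min}$ is the smallest eigenvalue, and $\iota_j$ is the $j$th coordinate vector. Let $N\equiv n-1$, $e\equiv n^{-1}\mathbf 1_n$ and $y_{e,t}\equiv e^\top y_t$. The $n\times N$ matrix $Q$ has orthonormal columns orthogonal to $\mathbf 1_n$. For a symmetric $N\times N$ matrix $G$, define scalars $d_j(G)$ and matrices $P_j(G)$ by
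$$\det(\mathbf I_N+zG)=\sum_{j\ge0}z^jd_j(G),\qquad \operatorname{adj}(\mathbf I_N+zG)=\sum_{j\ge0}z^jP_j(G).$$
These are the elementary symmetric functions of the eigenvalues and the Newton transformations (Reilly, 1973).

## 2 A Simplified Framework

A *spell* is a run of $L$ periods in one market during which the loadings do not change. The data consist of many spells, taken from one market or from several. Within a spell,
$$y_t=\phi p_t\mathbf 1_n+\lambda\eta_t+u_t,\qquad p_t=\psi y_{S,t}+\varepsilon_t,\qquad t=1,\dots,L. \tag{1}$$
Here $y_t$ collects the demands of $n$ entities, $p_t$ is the price, and $y_{S,t}\equiv S_t^\top y_t$ for observed nonnegative shares $S_t$ that sum to one. We call $(\phi,\psi)$ *admissible* if $\psi\ne0$ and $\phi\psi\ne1$, and we maintain this throughout. Then
$$y_{S,t}=\frac{S_t^\top(\lambda\eta_t+u_t)+\phi\varepsilon_t}{1-\phi\psi}. \tag{2}$$
Demeaning across entities removes the price:
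$$x_t\equiv Q^\top y_t=f_t+Q^\top u_t,\qquad f_t\equiv Q^\top\lambda\eta_t .$$

In this section $L=2$ and $\eta_t$ is a scalar. Hold $(\lambda,\eta_t,\varepsilon_t,S_t)$ fixed, and let $u_1,u_2$ be independent with mean zero and variance $\sigma^2\mathbf I_n$. If $\lambda$ were known, the GIV for period 1 would be $S_1^\top QM_{Q^\top\lambda}x_1$. The other period supplies one noisy signal of $Q^\top\lambda$, namely $x_2$. Replacing $M_{Q^\top\lambda}$ by $M_{x_2}$ leaves part of the factor in the instrument. Consider instead
$$W\equiv\big(\|x_2\|^2-(N-1)\sigma^2\big)\mathbf I_N-x_2x_2^\top . \tag{3}$$
This matrix gives the direction $x_2$ a negative weight, whereas a projection would give it weight zero. Since $\mathbb E[x_2x_2^\top]=f_2f_2^\top+\sigma^2\mathbf I_N$,
$$\mathbb E[W]=\|f_2\|^2\mathbf I_N-f_2f_2^\top=\|f_2\|^2M_{Q^\top\lambda}.$$
Hence $z\equiv S_1^\top QWx_1$ satisfies
$$\mathbb E[z]=0,\qquad \mathbb E[zu_1]=\sigma^2\|f_2\|^2M_{(\mathbf 1_n,\lambda)}S_1 .$$
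So $z$ is orthogonal to $\varepsilon_1$ and to $y_{e,1}-\phi p_1=e^\top\lambda\eta_1+e^\top u_1$. By (2), its covariance with the price has the same sign in every spell, and therefore survives averaging over spells.

The variance in (3) can be learned without the loadings. Let
$$h(s)\equiv\|x_1\|^2\|x_2\|^2-(x_1^\top x_2)^2-(N-1)s\big(\|x_1\|^2+\|x_2\|^2\big)+N(N-1)s^2 .$$
A similar calculation gives
$$\mathbb E[h(s)]=(N-1)(\sigma^2-s)\big\{\|f_1\|^2+\|f_2\|^2+N(\sigma^2-s)\big\}.$$
Whatever the loadings and factors are, $\sigma^2$ is the smaller root of this quadratic, and of its average over spells.

## 3 Granular IVs in a General Model

We now allow any spell length and a vector of factors in (1). There are $B$ spells, so $T=BL$, and $n$ and $L$ stay fixed as $B$ grows. The spell index $b$ is suppressed where possible. Let $\mathcal G$ be the $\sigma$-field generated by $\lambda$, by $(\eta_t,\varepsilon_t,S_t)_{t\le L}$, and by all variables of earlier spells. A *structure* is a value of $(\phi,\psi)$ together with a law for the shares and unobservables.

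### 3.1 Identification

**Assumption 1.**

(i) $\mathbb E[u_t\mid\mathcal G,u_1,\dots,u_{t-1}]=0$ and $\mathbb E[u_tu_t^\top\mid\mathcal G,u_1,\dots,u_{t-1}]=\sigma^2\mathbf I_n$ for a constant $\sigma^2>0$.

(ii) $\operatorname{rank}(\mathbf 1_n,\lambda)=k+1$ almost surely, where $1\le k\le n-2$.

(iii) With positive probability, every $\min\{k,L\}$ of the vectors $f_1,\dots,f_L$ are linearly independent and no $S_t$ lies in $\operatorname{col}(\mathbf 1_n,\lambda)$.

(iv) $\mathbb E\prod_{t\le L}(1+\|y_t\|+|p_t|)^4<\infty$.

Part (i) is a conditional form of the sphericity condition in HHLZ. It requires neither normality nor independence across entities. It lets the shares respond to the idiosyncratic shocks of earlier spells, though not to those of the current one. Part (ii) is the rank condition of HHLZ, whose $\bar r$ equals $k+1$. Part (iii) says that the factors are present and that size is not itself a loading. Loadings, factors, supply shocks and shares may otherwise depend on one another in any way.

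Let $G\equiv\sum_{t\le L}x_tx_t^\top$ and $\Gamma\equiv\sum_{t\le L}f_tf_t^\top$. For $0\le i\le j\le\min\{N,L\}$, define
$$c_{j,i}\equiv i!\binom{N-j+i}{i}\binom{L-j+i}{i}, \tag{4}$$
$$h_j(s)\equiv\sum_{i=0}^{j}c_{j,i}(-s)^i\,d_{j-i}(G). \tag{5}$$
When $L\ge k+1$, the generalization of (3) and the resulting instruments are
$$W_t(s)\equiv\sum_{i=0}^{k}c_{k+1,i}(-s)^i\,P_{k-i}(G-x_tx_t^\top), \tag{6}$$
$$Z_t(s)\equiv QW_t(s)x_t,\qquad z_t(s)\equiv S_t^\top Z_t(s). \tag{7}$$

**Lemma 1.** *Under Assumptions 1(i, ii, iv), for $j\le\min\{N,L\}$,*
$$\mathbb E[h_j(s)\mid\mathcal G]=\sum_{i=0}^jc_{j,i}(\sigma^2-s)^i\,d_{j-i}(\Gamma). \tag{8}$$
*If $L\ge k+1$, then with $\omega_t\equiv d_k(\Gamma-f_tf_t^\top)\ge0$,*
$$\mathbb E[Z_t(\sigma^2)\mid\mathcal G]=0,\qquad \mathbb E[Z_t(\sigma^2)u_t^\top\mid\mathcal G]=\sigma^2\omega_tM_{(\mathbf 1_n,\lambda)} . \tag{9}$$

Apart from the weight $\omega_t$, the moments in (9) are those of the infeasible instruments $M_{(\mathbf 1_n,\lambda)}y_t$. They hold exactly in every spell.

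**Theorem 1.** *(i) Suppose Assumption 1 holds and $L\ge k+1$. Then $\sigma^2$ is the smallest real root of $\mathbb E[h_{k+1}(s)]$, and this root is simple. With $z_t=z_t(\sigma^2)$,*
$$\phi=\frac{\mathbb E\sum_tz_ty_{e,t}}{\mathbb E\sum_tz_tp_t},\qquad \psi=\frac{\mathbb E\sum_tz_tp_t}{\mathbb E\sum_tz_ty_{S,t}}, \tag{10}$$
*and both denominators are nonzero.*

*(ii) Suppose $L\le k\le n-2$. Let $S_t=S\ne e$ be nonrandom, and let $(y_t^\top,p_t)^\top$ be i.i.d. centered normal with any nonsingular variance. Then for every admissible $(\phi,\psi)$, some structure satisfying Assumption 1 generates these data.*

The conditions on the two dimensions of a spell thus combine into $\min\{n-1,L\}\ge k+1$. The smallest root in part (i) plays the role that the smallest eigenvalue plays in HHLZ.

**Remark 1.** Nothing links the entities of different spells, so complete turnover is allowed. Within a spell, one may also use only $n$ entities that are present throughout, with $S_t$ replaced by the subvector of their shares in (7). The proof of part (i) is unchanged if presence is $\mathcal G$-measurable and Assumption 1(i) covers the whole market.

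### 3.2 Estimation and inference

Let $\beta\equiv(\sigma^2,\phi,\psi)^\top$, and define the moment function of spell $b$ by
$$g_b(s,\tilde\phi,\tilde\psi)\equiv\Big(h_{k+1}(s),\ \sum_tz_t(s)(y_{e,t}-\tilde\phi p_t),\ \sum_tz_t(s)(p_t-\tilde\psi y_{S,t})\Big)^\top .$$
Bars denote averages over spells. Let $\hat\sigma^2$ be the smallest real root of $\bar h_{k+1}$, or zero if there is none. Let $\hat\phi$ and $\hat\psi$ be the sample versions of (10) with instrument $z_t(\hat\sigma^2)$. Write $\hat\beta\equiv(\hat\sigma^2,\hat\phi,\hat\psi)^\top$, and set
$$\hat A\equiv\frac{\partial\bar g(\hat\beta)}{\partial\beta^\top},\qquad \hat V\equiv B^{-1}\sum_{b\le B}g_b(\hat\beta)g_b(\hat\beta)^\top .$$

**Assumption 2.** The sequence of spells, including their unobservables, is stationary and ergodic.

This covers independent markets as well as a single market with persistent factors. Loadings that never change are a special case.

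**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $L\ge k+1$. Then $A\equiv\mathbb E[\partial g_b(\beta)/\partial\beta^\top]$ is nonsingular, and with $V\equiv\mathbb E[g_b(\beta)g_b(\beta)^\top]$,*
$$B^{1/2}(\hat\beta-\beta)\to_d\mathcal N\big(0,A^{-1}V(A^{-1})^\top\big),\qquad \hat A\to_pA,\qquad \hat V\to_pV .$$

**Remark 2.** The cost of short spells is explicit in a benchmark case. Let $S_t=S$ be fixed. Let the factors be a common time effect and one further factor whose fixed loading $\lambda_1$ is orthogonal to $\mathbf 1_n$ and $S$. Let all shocks be independent centered normal variables, i.i.d. over time, with unit factor variances, and put $\mu\equiv\|\lambda_1\|^2/\sigma^2$. The asymptotic variance of $(\hat\phi,\hat\psi)$ is that of the GIV estimator with known loadings, multiplied by
$$1+\frac{3\{(1+\mu)^2+n-3\}}{(L-1)\mu^2}. \tag{11}$$
For $n=\mu=10$ and $L=9$, standard errors rise by 22 percent.

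### 3.3 Estimating the number of factors

By (8), $\sigma^2$ is a root of $\mathbb E[h_{j+1}(s)]$ when $j\ge k$. When $j<k$, every real root is strictly larger. For $0\le j<\min\{N,L\}$, let $\hat s_j$ be the smallest real root of $\bar h_{j+1}$, with $\hat s_j=\infty$ if there is none. Define
$$\hat k\equiv\arg\min_j\Big\{\log\hat s_j+\frac{j}{\log B}\Big\}. \tag{12}$$

**Theorem 3.** *Under the conditions of Theorem 2, $\hat k=k$ wpa1.*

The penalty vanishes slowly because $\sigma^2$ is a multiple root when $j>k$, and multiple roots are estimated at a slower rate.

## 4 Extensions and Discussion

We first examine the direct alternative to (7). We then drop the common variance, and finally the spells themselves. In this section $k$ is known.

### 4.1 Failure of estimated eigenvectors in short spells

The HHLZ estimator could be applied to the pooled sample. But if the loadings vary enough for $\mathbb E[f_tf_t^\top]$ to be nonsingular, no fixed linear combination of $x_t$ is free of the factors. One could instead estimate the eigenspace separately in each spell and pool the moments. Let $\hat M$ be the projection onto the eigenvectors for the $N-k$ smallest eigenvalues of $G$.

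**Lemma 2.** *Suppose Assumption 1(ii) holds, $L\ge k+1$, and the $u_t$ are i.i.d. $\mathcal N(0,\sigma^2\mathbf I_n)$ given $\mathcal G$. Whenever $\Gamma\neq0$,*
$$\mathbb E\Big[\sum_tf_t^\top\hat Mx_t\Bigm|\mathcal G\Big]>0 .$$
*If also $k=1$, then $\mathbb E[\hat Mx_t\mid\mathcal G]=\rho f_t$ for a $\mathcal G$-measurable $\rho>0$ that does not depend on $t$.*

The estimated idiosyncratic shocks therefore retain part of the factor at every factor strength. For example, let $\eta_t$ be a scalar with $(S_t-e)^\top\lambda>0$, and let $\varepsilon_t$ equal $\eta_t$ plus independent centered noise. Then $\sum_tS_t^\top Q\hat Mx_t\varepsilon_t$ has a strictly positive mean, and adding spells does not remove the bias.

### 4.2 Model with unrestricted volatility

HHLZ let the idiosyncratic variance change over time, since only its long-run average enters their method. In short spells the variances become a third set of incidental parameters.

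**Assumption 1\*.** Assumption 1 holds with $\sigma^2$ replaced by positive random variables $\sigma_t^2$, which are included in $\mathcal G$.

For $J\subset\{1,\dots,L\}$, let $X_J$ have columns $(x_\tau)_{\tau\in J}$, and define
$$D_J\equiv\det(X_J^\top X_J),\qquad \Pi_J\equiv D_JM_{X_J},\qquad D_\emptyset\equiv1,\quad \Pi_\emptyset\equiv\mathbf I_N .$$
When $\min\{N,L\}\ge2k+1$, let
$$W_t^*\equiv\sum_{J,J'}\alpha_{|J|}\,\Pi_JD_{J'},\qquad \alpha_i\equiv(-1)^{i-k}\frac{(N-1-i)!\,(N-2k+i)!}{(N-1-k)!\,(N-k)!}. \tag{13}$$
The sum runs over ordered pairs of disjoint subsets of $\{1,\dots,L\}\setminus\{t\}$ with $|J|+|J'|=2k$. Put $Z_t^*\equiv QW_t^*x_t$ and $z_t^*\equiv S_t^\top Z_t^*$. The coefficients $\alpha_i$ make every term involving a variance cancel in expectation.

The converse needs two definitions. Fix nonrandom shares $S_t=S\ne e$.

A *valid instrument* is a Borel function $z(x_1,\dots,x_L)$ of polynomial growth with the following property. Its mean is zero whenever the $x_t$ are independent, have all moments finite, have variances that are positive multiples of $\mathbf I_N$, and have means spanning at most $k$ dimensions. This property is necessary for $\mathbb E[z\varepsilon_t]=0$ to hold throughout the model of Assumptions 1\*(i, ii), because $\varepsilon_t$ may be any $\mathcal G$-measurable variable.

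A structure is *regular* if $\operatorname{rank}(\mathbf 1_n,\lambda)=k+1$ and $S\notin\operatorname{col}(\mathbf 1_n,\lambda)$ almost surely, the $f_t$ are i.i.d. given $\lambda$ with a second-moment matrix of rank $k$, the $u_t$ are i.i.d. $\mathcal N(0,\mathbf I_n)$ given $\mathcal G$, and all moments are finite. The GIV with known loadings is relevant in every regular structure.

**Theorem 4.** *(i) Let $\min\{n-1,L\}\ge2k+1$. Under Assumptions 1\*(i, ii, iv), there are $\mathcal G$-measurable weights $\omega_t^*\ge0$ with*
$$\mathbb E[Z_t^*\mid\mathcal G]=0,\qquad \mathbb E[Z_t^*u_t^\top\mid\mathcal G]=\sigma_t^2\omega_t^*M_{(\mathbf 1_n,\lambda)} . \tag{14}$$
*The instrument $z_t^*$ is valid, and it is correlated with $p_t$ in every regular structure. Under Assumptions 1\* and 2, (10) holds with $z_t^*$ in place of $z_t$, and the conclusion of Theorem 2 holds for the resulting two moment conditions.*

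*(ii) Let $\min\{n-1,L\}\le2k$ and $1\le k\le n-2$. There is a regular structure in which every valid instrument is uncorrelated with $y_t$ and $p_t$ for all $t$.*

Part (ii) has two sources. With too few periods, some factor may be active only once outside period $t$, and it then looks like a burst of volatility. With too few entities, $k$ equally strong factors give the same covariance matrix as a higher variance that is reduced in the remaining $N-k\le k$ directions. The threshold resembles the $2k+1$ condition of Anderson and Rubin (1956), but here it binds in both dimensions.

Part (ii) concerns instruments. It does not exclude identification by other means.

### 4.3 Model with drifting loadings

Consider now one market whose loadings may change in every period:
$$y_t=\phi p_t\mathbf 1_n+\eta_{0,t}\mathbf 1_n+\lambda_t\eta_t+u_t,\qquad p_t=\psi S^\top y_t+\varepsilon_t,\qquad t\le T .$$
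The $n\times k$ matrices $\lambda_t$ are nonrandom. Random loadings that are independent of the shocks are covered by conditioning. Their quadratic variation is
$$q_T\equiv\sum_{t=2}^T\|\lambda_t-\lambda_{t-1}\|^2 .$$

**Assumption 3.**

(i) $(\eta_{0,t},\eta_t,\varepsilon_t,u_t)$ is i.i.d. over $t$ with sixth moments at most $K$. Given $(\eta_{0,t},\eta_t,\varepsilon_t)$, the vector $u_t$ has mean zero and variance $\sigma^2\mathbf I_n$.

(ii) $|\phi|+|\psi|+\max_t\|\lambda_t\|\le K$.

(iii) Each of $\sigma^2$, $|\psi|$, $|1-\phi\psi|$, $\rho_{\min}(\mathbb E[\eta_t\eta_t^\top])$ and $\min_t\rho_{\min}\big((\mathbf 1_n,\lambda_t,S)^\top(\mathbf 1_n,\lambda_t,S)\big)$ is at least $K^{-1}$.

Everything except $n$, $k$, $S$ and $K$ may depend on $T$. Fix any $L\ge k+1$, cut the sample into $B=\lfloor T/L\rfloor$ consecutive windows, and compute $\hat\beta$ as if the windows were spells. Let $V_B\equiv B^{-1}\sum_b\operatorname{Var}(g_b(\beta))$.

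**Theorem 5.** *(i) Under Assumption 3, if $q_T=o(T)$, then*
$$\hat\beta-\beta=O_p\big(T^{-1/2}+q_T/T\big).$$
*If $q_T=o(T^{1/2})$ and $\rho_{\min}(V_B)\ge K^{-1}$, then $\hat V^{-1/2}\hat A\,B^{1/2}(\hat\beta-\beta)\to_d\mathcal N(0,\mathbf I_3)$.*

*(ii) Let $S\neq e$, $1\le k\le n-2$, $0<\bar q_T=o(T/\log T)$, and let $K$ be sufficiently large. Every estimator $\tilde\phi$ satisfies*
$$\liminf_{T\to\infty}\ \sup\ \mathbb P\Big(|\tilde\phi-\phi|\ge\frac{\bar q_T}{8n^{3/2}T}\Big)\ge\frac12,$$
*where the supremum is over structures that satisfy Assumption 3 and have $q_T\le\bar q_T$.*

One might expect a bias proportional to a typical increment, that is, of order $(q_T/T)^{1/2}$. This first-order term cancels because the moment function treats the periods of a window symmetrically.

The condition $q_T=o(T^{1/2})$ allows random walks with increments of order $T^{-1/2}$, paths that are Hölder in $t/T$ with exponent above $1/4$, and $o(T^{1/2})$ bounded breaks. No break date is estimated and no bandwidth is chosen. By part (ii), uniform root-$T$ estimation is impossible once $\bar q_T/T^{1/2}\to\infty$.

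## 5 Conclusion

Granular instruments do not require a consistent estimate of the loading space. An unbiased estimate of a nonnegative multiple of the relevant projection is enough, and $k$ further periods of data supply one. The method therefore extends to markets with complete turnover, to collections of short panels, and to long samples with drifting exposures.

The results are theoretical, and we have not studied finite-sample performance. Efficient weighting of spells and serially correlated idiosyncratic shocks remain open.

# Appendix

## A Implementation Details

**Algorithm 1 (GIV estimation with short spells).**

**Step 1.** In each spell, form $x_t=Q^\top y_t$ and $G$. Compute $d_j$ and $P_j$ from
$$d_0=1,\quad P_0=\mathbf I_N,\quad d_j=\operatorname{tr}(GP_{j-1})/j,\quad P_j=d_j\mathbf I_N-GP_{j-1}.$$
Do the same for each $G-x_tx_t^\top$.

**Step 2.** If $k$ is unknown, select it by (12). Let $\hat\sigma^2$ be the smallest real root of $\bar h_{k+1}$.

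**Step 3.** Form $z_t(\hat\sigma^2)$ from (6) and (7), and compute the sample versions of (10).

**Step 4.** Obtain standard errors from $B^{-1}\hat A^{-1}\hat V(\hat A^{-1})^\top$.

## B Proofs of the Main Results

Write $X\equiv(x_1,\dots,x_L)$ and $F\equiv(f_1,\dots,f_L)$. A polynomial in $X$ is *column-quadratic* if it has degree at most two in each column. Let $\Delta_\tau$ be one half of the Laplacian in $x_\tau$, and let $\Delta\equiv\sum_\tau\Delta_\tau$.

**Proof of Lemma 1.** Take iterated expectations from $t=L$ down to $t=1$. This shows that a monomial of degree at most two in each $u_t$ has the same mean given $\mathcal G$ as it would if the $u_t$ were independent given $\mathcal G$. Every quantity in the lemma is a combination of such monomials with $\mathcal G$-measurable coefficients, so we may compute under independence.

For a column-quadratic $\pi$, the second-order Taylor expansion in each column is exact. Hence, under either Assumption 1(i) or 1\*(i),
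$$\mathbb E[\pi(X)\mid\mathcal G]=\Big(\prod_{\tau\le L}(1+\sigma_\tau^2\Delta_\tau)\pi\Big)(F). \tag{B.1}$$
Since $\Delta_\tau^2\pi=0$, the operator equals $\exp(\sigma^2\Delta)$ when every $\sigma_\tau^2$ equals $\sigma^2$.

A set of $j-1$ periods can be enlarged by one period in $L-j+1$ ways, or in $L-j$ ways if period $t$ is excluded. With $G_{-t}\equiv G-x_tx_t^\top$, Lemma C.1 therefore gives
$$\Delta d_j(G)=(N-j+1)(L-j+1)\,d_{j-1}(G),$$
$$\Delta P_j(G_{-t})=(N-j)(L-j)\,P_{j-1}(G_{-t}).$$
Iterating, $\Delta^id_j/i!=c_{j,i}d_{j-i}$ and $\Delta^iP_k/i!=c_{k+1,i}P_{k-i}$. Thus
$$h_j(s)=\exp(-s\Delta)\,d_j(G),\qquad W_t(s)=\exp(-s\Delta)\,P_k(G_{-t}).$$
By (B.1), the conditional mean of $h_j(s)$ is $\exp((\sigma^2-s)\Delta)d_j$ evaluated at $F$, which is (8). In the same way, using Lemma C.1(ii, iii),
$$\mathbb E[W_t(\sigma^2)\mid\mathcal G]=P_k(\Gamma-f_tf_t^\top)=\omega_tM_{Q^\top\lambda}.$$
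The matrix $W_t$ does not involve period $t$. Also $\mathbb E[x_t\mid\mathcal G]=f_t$ and $\mathbb E[x_tu_t^\top\mid\mathcal G]=\sigma^2Q^\top$. Now (9) follows from $M_{Q^\top\lambda}f_t=0$ and $QM_{Q^\top\lambda}Q^\top=M_{(\mathbf 1_n,\lambda)}$. *Q.E.D.*

**Proof of Theorem 1.** (i) Every $d_j(\Gamma)$ is nonnegative, $d_0(\Gamma)=1$ and $d_{k+1}(\Gamma)=0$. By (8), $\mathbb E[h_{k+1}(s)]$ is positive for $s<\sigma^2$ and zero at $\sigma^2$. Its derivative there is $-c_{k+1,1}\mathbb E[d_k(\Gamma)]$, which is negative by Assumption 1(iii).

We have $y_{e,t}-\phi p_t=e^\top\lambda\eta_t+e^\top u_t$ and $M_{(\mathbf 1_n,\lambda)}e=0$, and $\varepsilon_t$ is $\mathcal G$-measurable. So (9) and (2) give
$$\mathbb E[z_t(y_{e,t}-\phi p_t)\mid\mathcal G]=\mathbb E[z_t(p_t-\psi y_{S,t})\mid\mathcal G]=0, \tag{B.2}$$
$$\mathbb E[z_ty_{S,t}\mid\mathcal G]=\frac{\sigma^2\omega_t\,S_t^\top M_{(\mathbf 1_n,\lambda)}S_t}{1-\phi\psi}. \tag{B.3}$$
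The numerator in (B.3) is nonnegative, and by Assumption 1(iii) it is positive with positive probability. Hence $\mathbb E\sum_tz_ty_{S,t}\ne0$. By (B.2), $\mathbb E\sum_tz_tp_t$ is $\psi$ times this number, and (10) follows.

(ii) Fix an admissible $(\phi,\psi)$. The linear map
$$(y_t,p_t)\mapsto(y_t-\phi p_t\mathbf 1_n,\ p_t-\psi S^\top y_t)$$
has determinant $1-\phi\psi\neq0$, so its image has a nonsingular variance $\Omega$. Choose $0<\sigma^2<\rho_{\min}(\Omega)$. Independently in each spell, draw
$$(\gamma_t^\top,\varepsilon_t)^\top\sim\mathcal N\big(0,\ \Omega-\operatorname{diag}(\sigma^2\mathbf I_n,0)\big),\qquad u_t\sim\mathcal N(0,\sigma^2\mathbf I_n),\qquad t\le k,$$
all mutually independent. Set $\lambda=(\gamma_1,\dots,\gamma_k)$, and $\eta_t=\iota_t$ for $t\le L$. Then $(\lambda\eta_t+u_t,\varepsilon_t)$ is i.i.d. $\mathcal N(0,\Omega)$, so (1) reproduces the law of the data.

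Assumptions 1(i, iv) clearly hold. Since $Q^\top S\ne0$ and $N\ge k+1$, the vectors $Q^\top S,Q^\top\gamma_1,\dots,Q^\top\gamma_k$ are almost surely linearly independent. This gives Assumptions 1(ii, iii). *Q.E.D.*

**Proof of Theorem 2.** The function $g_b$ is a polynomial in the parameter. Its coefficients are bounded by $K\prod_t(1+\|y_t\|+|p_t|)^2$, so they are square integrable. By the ergodic theorem, the coefficients of $\bar g$ and of $B^{-1}\sum_bg_bg_b^\top$ converge to their means.

The proof of Theorem 1(i) verifies the conditions of Lemma C.2 with $\beta_B=\beta$. Hence $\hat\beta$, $\hat A$ and $\hat V$ are consistent, and
$$B^{1/2}(\hat\beta-\beta)=-(A^{-1}+o_p(1))\,B^{1/2}\bar g(\beta).$$
By (8) and (B.2), $g_b(\beta)$ has mean zero given all earlier spells. The normalized sum of a stationary, ergodic, square-integrable martingale difference sequence is asymptotically centered normal, with the variance of one term (Billingsley, 1961). Applying this to linear combinations of $g_b(\beta)$ completes the proof. *Q.E.D.*

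**Proof of (11).** In the benchmark, $(y_{e,t}-\phi p_t,\varepsilon_t)$ is i.i.d., centered and independent of $X$. The derivatives of the last two moments with respect to $s$ therefore have mean zero, so estimating $\sigma^2$ has no first-order effect. Rescale so that $\sigma=1$ and the weight vector $Q^\top S$ in the instrument has unit length. By (B.3), the variance ratio is $\mathbb E[z_t^2]/(\mathbb E\,\omega_t)^2$, and $\mathbb E\,\omega_t=(L-1)\mu$.

Choose coordinates in $\mathbb R^N$ with first axis along $Q^\top S$ and second axis along $Q^\top\lambda_1$. The coordinates of $x_t$ are then independent, with variances $v_2=1+\mu$ and $v_i=1$ for $i\ne2$. Writing $G_{ij}$ for the entries of $G_{-t}$,
$$z_t=\Big(\sum_{i\ge2}G_{ii}-(N-1)(L-1)\Big)x_{1,t}-\sum_{i\ge2}G_{i1}x_{i,t}.$$
Since $\operatorname{Var}(G_{ii})=2(L-1)v_i^2$ and $\mathbb E[G_{i1}^2]=(L-1)v_i$, we get
$$\mathbb E[z_t^2]=(L-1)^2\mu^2+3(L-1)\sum_{i\ge2}v_i^2 .$$
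The last sum equals $(1+\mu)^2+n-3$. *Q.E.D.*

**Proof of Theorem 3.** Let $\bar H_j(s)$ be the average over spells of the right side of (8). The coefficients of $\bar h_j-\bar H_j$ are averages of martingale differences with bounded variances. Hence
$$\sup_{0\le s\le\sigma^2}|\bar h_j(s)-\bar H_j(s)|=O_p(B^{-1/2}).$$
Also $\bar h_j(s)>0$ for $s<0$, and $\bar H_j(s)\ge(\sigma^2-s)^j$ for $s\le\sigma^2$. Therefore $\hat s_j\ge\sigma^2-O_p(B^{-1/(2j+2)})$ for every $j$. Theorem 2 gives $\hat s_k=\sigma^2+O_p(B^{-1/2})$. Both errors are $o_p(1/\log B)$, so the criterion prefers $k$ to every $j>k$ wpa1.

For $j<k$, (8) and Assumption 1(iii) give $\mathbb E[h_{j+1}(s)]\ge\mathbb E[d_{j+1}(\Gamma)]>0$ on $[0,\sigma^2]$. By continuity, $\mathbb E[h_{j+1}(s)]$ is positive on $[0,\sigma^2+\delta]$ for some $\delta>0$. The ergodic theorem then gives $\hat s_j>\sigma^2+\delta$ wpa1. Since the penalty vanishes, the criterion prefers $k$ to $j$ wpa1. *Q.E.D.*

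**Proof of Lemma 2.** Condition on $\mathcal G$. Let $R\equiv\hat MX$, let $\langle\cdot,\cdot\rangle$ be the trace inner product, and let $\mathbb E_0$ denote expectation when $F=0$.

The map $X\mapsto(\mathbf I_N-2\hat M)X$ leaves $G$ unchanged. It therefore fixes $X-R$ and reverses the sign of $R$. It also preserves the law of $X$ when $F=0$. To see this, let $O$ be an independent Haar orthogonal matrix, so that $OX$ has the law of $X$. The map sends $OX$ to $O(\mathbf I_N-2\hat M)X$, and given $X$ the matrix $O(\mathbf I_N-2\hat M)$ is again Haar.

Using the Gaussian likelihood ratio and averaging over this map,
$$\mathbb E\langle R,F\rangle=\exp\Big(-\frac{\|F\|^2}{2\sigma^2}\Big)\,\mathbb E_0\Big[\exp\Big(\frac{\langle X-R,F\rangle}{\sigma^2}\Big)\langle R,F\rangle\sinh\frac{\langle R,F\rangle}{\sigma^2}\Big].$$
The integrand is positive unless $\langle R,F\rangle=0$. When $F=0$, the law of $R$ is invariant under signed permutations of rows and of columns. So $\mathbb E_0\langle R,F\rangle^2=\|F\|^2\,\mathbb E_0\|R\|^2/(NL)$, which is positive because $\min\{N,L\}>k$. This proves the first claim.

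If $k=1$, rotate rows and columns so that $F$ has a single nonzero entry. Sign changes of the other rows and columns show that $\mathbb E[R]$ is a multiple of $F$. The multiple is positive by the first claim. *Q.E.D.*

**Proof of Theorem 4.** (i) The matrix $W_t^*$ is column-quadratic because $J$ and $J'$ are disjoint. Fix $\tau\ne t$. By Lemma C.1(i), $\Delta_\tau W_t^*$ is a combination of terms $\Pi_ID_{I'}$, where $I$ and $I'$ are disjoint, exclude $t$ and $\tau$, and have sizes $i$ and $2k-1-i$. Such a term arises by adding $\tau$ either to $I$ or to $I'$. Its coefficient is
$$\alpha_{i+1}(N-i-1)+\alpha_i(N-2k+i+1)=0 .$$
So $\Delta_\tau W_t^*=0$ for every $\tau$, and (B.1) gives $\mathbb E[W_t^*\mid\mathcal G]=W_t^*(F)$. By Lemma C.1(iii), only the terms with $|J|=|J'|=k$ survive at $F$. Since $\alpha_k=1$,
$$W_t^*(F)=\omega_t^*M_{Q^\top\lambda},\qquad \omega_t^*\equiv\sum_{|J|=|J'|=k}D_J(F)D_{J'}(F),$$
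with $J,J'$ as in (13). Now (14) follows as in Lemma 1, and so does validity. Equations (B.2) and (B.3) hold for $z_t^*$, with $\sigma_t^2\omega_t^*$ in place of $\sigma^2\omega_t$.

The weight $\omega_t^*$ is positive on the event in Assumption 1(iii). In a regular structure, given $\lambda$, the variables $D_J(F)$ and $D_{J'}(F)$ are independent, and each is positive with positive probability. Relevance follows in both cases. The limit theory follows from the ergodic theorem and the martingale central limit theorem, as for Theorem 2.

(ii) Fix any admissible $(\phi,\psi)$, and let the $\varepsilon_t$ be standard normal and independent of everything else. Put $w_t\equiv Q^\top u_t$. In a regular structure, $(y_t,p_t)$ is a $\mathcal G$-measurable term plus a fixed linear function of $(w_t,e^\top u_t)$. A valid $z$ has $\mathbb E[z\mid\mathcal G]=0$, and $e^\top u_t$ is independent of $X$. It therefore suffices to find a regular structure with
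$$\mathbb E[z(X)\,a^\top w_t]=0\quad\text{for all }a\in\mathbb R^N\text{ and all }t. \tag{B.4}$$

In both constructions below, the columns of $X$ are independent given $\lambda$, and $f_t$ is symmetric given $\lambda$. Define the signed measure
$$\nu_a(\cdot)\equiv\mathbb E\big[a^\top w_t\,1\{x_t\in\cdot\}\mid\lambda\big].$$
It has total mass $0$, first moment $a$ and second moment $0$. Given $\lambda$, the left side of (B.4) is the integral of $z$ against $\nu_a$ in column $t$ and the laws of the other columns. We use the classes $\mathcal S(\cdot)$ of Lemma C.3.

*Case $N\le2k$.* Take $\lambda=QO$, where $O$ is a fixed $N\times k$ matrix with orthonormal columns and $Q^\top S\notin\mathcal U\equiv\operatorname{col}(O)$. Let $\eta_t$ be i.i.d. $\mathcal N(0,\mathbf I_k)$. Each column of $X$ is centered with variance
$$\mathbf I_N+OO^\top=2\mathbf I_N-M_O ,$$
so its law belongs to both $\mathcal S(\mathcal U)$ and $\mathcal S(\mathcal U^\perp)$. Both subspaces have dimension at most $k$. Lemma C.3 gives (B.4) for $a\in\mathcal U$ and for $a\in\mathcal U^\perp$, and hence for all $a$.

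*Case $L\le2k$.* Take $\lambda=Q(\gamma_1,\dots,\gamma_k)$ with $\gamma_j$ i.i.d. $\mathcal N(0,\mathbf I_N)$. Let $\eta_\tau=\pm\iota_{j_\tau}$, where the signs and the labels $j_\tau\in\{1,\dots,k\}$ are independent and uniform. This structure is regular. Condition on the labels $(j_\tau)_{\tau\ne t}$.

Let $\nu_a^0\equiv\{\mathcal N(a,\mathbf I_N)-\mathcal N(-a,\mathbf I_N)\}/2$. All moments of $\nu_a-\nu_a^0$ up to order two vanish. Given $\lambda$, this difference and the laws of the other columns lie in $\mathcal S(\operatorname{col}(Q^\top\lambda))$. By Lemma C.3 we may replace $\nu_a$ by $\nu_a^0$, which does not depend on $\lambda$.

Since $L-1<2k$, some label $j$ occurs at most once among the periods $\tau\ne t$. Integrate out $\gamma_j$, holding the other loadings fixed. The columns remain independent, and the column with label $j$, if there is one, becomes $\mathcal N(0,2\mathbf I_N)$. All $L$ measures now lie in $\mathcal S(\mathcal U)$, where $\mathcal U$ is spanned by $a$ and the $\gamma_i$ with $i\ne j$. As $\dim\mathcal U\le k$, Lemma C.3 gives (B.4). *Q.E.D.*

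**Proof of Theorem 5.** (i) *Step 1: bias.* Let $m(\lambda_1,\dots,\lambda_L)$ be the mean of $g_b(\beta)$ in a window with these loadings. It is a polynomial of bounded degree with bounded coefficients. It is symmetric in its $L$ arguments, because $g_b$ is invariant to permutations of the periods and the shocks are i.i.d.

By (8) and (B.2), $m(\lambda,\dots,\lambda)=0$ whenever $(\mathbf 1_n,\lambda)$ has rank $k+1$, and hence for all $\lambda$ by continuity. At such a point the $L$ partial derivatives of $m$ are equal by symmetry, and they sum to zero. Each of them therefore vanishes. Taylor's theorem gives
$$\|m(\lambda_1,\dots,\lambda_L)\|\le K\sum_{t\le L}\|\lambda_t-\lambda_1\|^2\le K\sum_{t=2}^L\|\lambda_t-\lambda_{t-1}\|^2 .$$
Summing over windows,
$$B^{-1}\sum_b\|\mathbb E[g_b(\beta)]\|\le Kq_T/T. \tag{B.5}$$

*Step 2: consistency and rate.* Let $g^\circ(\cdot)$ be the mean of $\bar g(\cdot)$ when the loadings in each window are frozen at their first value. The windows are independent. The coefficients of $g_b$ have bounded third moments, because they have degree at most two in the shocks of each period. Their means are Lipschitz in the loadings. By the Chebyshev and Cauchy–Schwarz inequalities, the coefficients of $\bar g-g^\circ$ are
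$$O_p\big(T^{-1/2}+(q_T/T)^{1/2}\big)=o_p(1).$$

Equations (8), (B.2) and (B.3) apply to each frozen window. If its loading is $\lambda$, then for $|J|=k$,
$$\mathbb E[D_J(F)]=k!\,\det(\lambda^\top QQ^\top\lambda)\det\big(\mathbb E[\eta_t\eta_t^\top]\big)\ge K^{-1},$$
and $S^\top M_{(\mathbf 1_n,\lambda)}S\ge K^{-1}$, both by Assumption 3(iii). It follows that $g^\circ(\beta)=0$, that the first component of $g^\circ$ is at least $(\sigma^2-s)^{k+1}$ for $s\le\sigma^2$, and that the diagonal entries of its Jacobian at $\beta$ are bounded away from zero.

Every subsequence has a further subsequence along which $\beta$ and the coefficients of $g^\circ$ converge. The limit inherits these three properties, so Lemma C.2 applies. Hence $\hat\beta-\beta\to_p0$, $\hat A^{-1}=O_p(1)$, and
$$\hat A(\hat\beta-\beta)=-(\mathbf I_3+o_p(1))\,\bar g(\beta).$$
By (B.5) and Chebyshev's inequality, $\bar g(\beta)=O_p(T^{-1/2}+q_T/T)$. This gives the rate.

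*Step 3: normality.* If $q_T=o(T^{1/2})$, then $B^{1/2}\mathbb E[\bar g(\beta)]\to0$. Lyapunov's theorem gives $V_B^{-1/2}B^{1/2}\bar g(\beta)\to_d\mathcal N(0,\mathbf I_3)$. The coefficients of $g_bg_b^\top$ are independent across windows and have bounded moments of order $3/2$, so they obey a law of large numbers. With the consistency of $\hat\beta$ and (B.5), this yields $\hat V-V_B\to_p0$, and the claim follows.

(ii) Put $\delta\equiv\bar q_T/(4n^{3/2}T)$, and fix an $n\times k$ matrix $\lambda$ with $\operatorname{rank}(\mathbf 1_n,\lambda,S)=k+2$.

The first structure has $(\phi,\psi)=(0,1)$ and $\lambda_t=\lambda$. The entries of $\eta_t$ are independent random signs, and $(\eta_{0,t},\varepsilon_t,u_t)$ is standard normal and independent of $\eta_t$. Then
$$y_t-\delta p_t\mathbf 1_n=\lambda\eta_t-\delta(S^\top\lambda\eta_t+\varepsilon_t)\mathbf 1_n+\gamma_t,$$
where $\gamma_t\equiv(1-\delta)\eta_{0,t}\mathbf 1_n+u_t-\delta(S^\top u_t)\mathbf 1_n$ is normal and independent of $(\eta_t,\varepsilon_t)$. Its variance is
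$$\mathbf I_n-\delta(\mathbf 1_nS^\top+S\mathbf 1_n^\top)+\{(1-\delta)^2+\delta^2\|S\|^2\}\mathbf 1_n\mathbf 1_n^\top .$$
For large $T$, $\gamma_t$ therefore has the law of $\delta^{1/2}\xi_t+u_t'+\zeta_t\mathbf 1_n$, a sum of independent centered normal terms with
$$\operatorname{Var}(\xi_t)=2n^{1/2}\mathbf I_n-\mathbf 1_nS^\top-S\mathbf 1_n^\top,$$
$$\operatorname{Var}(u_t')=(1-2n^{1/2}\delta)\mathbf I_n,\qquad \operatorname{Var}(\zeta_t)=(1-\delta)^2+\delta^2\|S\|^2 .$$
The first matrix is positive semidefinite because $\|S\|\le1$.

The second structure has $(\phi,\psi)=(\delta,1)$ and the same $(\eta_t,\varepsilon_t)$. Its idiosyncratic shocks are $u_t'$, its common time effect is $\zeta_t-\delta(S^\top\lambda\eta_t+\varepsilon_t)$, and its loadings are $\lambda_t=\lambda+\delta^{1/2}\xi_t\iota_1^\top$. Here $(\xi_t,u_t',\zeta_t)$ is i.i.d. and independent of the $(\eta_t,\varepsilon_t)$. We have $\lambda_t\eta_t=\lambda\eta_t+\delta^{1/2}\xi_t\eta_{1,t}$, and $\xi_t\eta_{1,t}$ has the law of $\xi_t$ and is independent of $\eta_t$. After averaging over the path $(\xi_t)$, the sequence $(y_t-\delta p_t\mathbf 1_n,\ p_t-S^\top y_t)$ thus has the same law in the two structures. So do the data.

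Since $\mathbb E\|\xi_t-\xi_{t-1}\|^2<4n^{3/2}$, the law of large numbers gives $q_T\le\bar q_T$ wpa1. Since $\delta\log T\to0$, we also have $\max_t\|\lambda_t-\lambda\|\to_p0$. Given the path, the second structure therefore belongs to the stated class wpa1, and the first always does. The events $\{|\tilde\phi|\ge\delta/2\}$ and $\{|\tilde\phi-\delta|\ge\delta/2\}$ cover the sample space, so one of them has probability at least $1/2$ under the common law. The bound follows. *Q.E.D.*

## C Auxiliary Lemmas

**Lemma C.1.** *(i) $D_J$ and $\Pi_J$ are column-quadratic polynomials. For $\tau\notin J$,*
$$\Delta_\tau D_{J\cup\{\tau\}}=(N-|J|)D_J,\qquad \Delta_\tau\Pi_{J\cup\{\tau\}}=(N-|J|-1)\Pi_J .$$

*(ii) For any set of periods $I$, $d_j(X_IX_I^\top)=\sum D_J$ and $P_j(X_IX_I^\top)=\sum\Pi_J$, where both sums run over $J\subset I$ with $|J|=j$.*

*(iii) Under Assumption 1(ii), $D_J(F)$ and $\Pi_J(F)$ vanish when $|J|>k$, and $\Pi_J(F)=D_J(F)M_{Q^\top\lambda}$ when $|J|=k$.*

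**Proof.** A Gram determinant is a squared volume, so the Gram determinant of $(X_J,a)$ equals $a^\top\Pi_Ja$. This shows that $\Pi_J$ is a column-quadratic polynomial. Taking $a=x_\tau$ gives
$$\Delta_\tau D_{J\cup\{\tau\}}=\operatorname{tr}\Pi_J=(N-|J|)D_J .$$
The same identity, with $a$ appended to $X_J$, gives the formula for $\Pi_{J\cup\{\tau\}}$.

The first formula in (ii) expands $\det(\mathbf I+zX_I^\top X_I)$ in principal minors. For the second, the matrix determinant lemma gives
$$a^\top P_j(X_IX_I^\top)a=d_{j+1}(X_IX_I^\top+aa^\top)-d_{j+1}(X_IX_I^\top).$$
By the first formula, the right side is $\sum_Ja^\top\Pi_Ja$.

Part (iii) holds because every $f_t$ lies in the $k$-dimensional space $\operatorname{col}(Q^\top\lambda)$. Any $k$ of them either are dependent or span that space. *Q.E.D.*

**Lemma C.2.** *Suppose the coefficients of $\bar g$ converge in probability to those of*
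$$g(s,\tilde\phi,\tilde\psi)=\big(H(s),\ a_1(s)-\tilde\phi\,b_1(s),\ a_2(s)-\tilde\psi\,b_2(s)\big)^\top .$$
*Let $\beta_B\to\beta_0=(\sigma_0^2,\phi_0,\psi_0)^\top$, where $\sigma_0^2>0$ and $g(\beta_0)=0$. Suppose $H>0$ on $[0,\sigma_0^2)$, and that $H'$, $b_1$ and $b_2$ are nonzero at $\sigma_0^2$. Then the Jacobian $A$ of $g$ at $\beta_0$ is nonsingular, $\hat\beta\to_p\beta_0$, and*
$$\hat\beta-\beta_B=-(A^{-1}+o_p(1))\,\bar g(\beta_B).$$

**Proof.** The matrix $A$ is triangular with a nonzero diagonal. The polynomials and their derivatives converge uniformly on compact sets, and $\bar h_{k+1}>0$ on $(-\infty,0)$ by (5). For every small $\delta>0$, wpa1, $\bar h_{k+1}$ is positive on $(-\infty,\sigma_0^2-\delta]$ and negative at $\sigma_0^2+\delta$. Hence $\hat\sigma^2\to_p\sigma_0^2$, and the ratios $\hat\phi$ and $\hat\psi$ converge as well. Finally, $\bar g(\hat\beta)=0$ wpa1, so the mean value theorem, applied row by row, gives $0=\bar g(\beta_B)+(A+o_p(1))(\hat\beta-\beta_B)$. *Q.E.D.*

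For a subspace $\mathcal U\subset\mathbb R^N$, let $\mathcal S(\mathcal U)$ be the set of finite signed measures on $\mathbb R^N$ with three properties. All absolute moments are finite. The first moment lies in $\mathcal U$. The second moment equals $c\mathbf I_N+C$ for a real $c$ and a symmetric $C$ with $\operatorname{col}(C)\subset\mathcal U$.

**Lemma C.3.** *If $z$ is a valid instrument, $\dim\mathcal U\le k$ and $\nu_1,\dots,\nu_L\in\mathcal S(\mathcal U)$, then*
$$\int z\,d(\nu_1\otimes\cdots\otimes\nu_L)=0 .$$

**Proof.** Let $\mathcal P$ be the set of probability laws with all moments finite, mean in $\mathcal U$, and variance a positive multiple of $\mathbf I_N$. The claim holds for measures in $\mathcal P$ by the definition of validity. By multilinearity, it suffices to show that $\mathcal P$ spans $\mathcal S(\mathcal U)$.

The law $\mathcal N(f,c\mathbf I_N)$ has mass, first moment and second moment $(1,f,ff^\top+c\mathbf I_N)$. As $f\in\mathcal U$ and $c>0$ vary, these triples span all the triples that occur in $\mathcal S(\mathcal U)$. After subtracting a finite combination of such laws, we may assume that the moments of $\nu$ up to order two vanish.

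Write $\nu=\nu_+-\nu_-$ for its Jordan decomposition. Let $\kappa$ be the reflection of $\nu_+$ through the origin plus the law $\mathcal N(0,\ c\mathbf I_N-2\int xx^\top d\nu_+)$, with $c$ large. The measures $\nu_++\kappa$ and $\nu_-+\kappa$ are positive, and each has first moment zero and second moment $c\mathbf I_N$. Each is therefore a multiple of a law in $\mathcal P$, and their difference is $\nu$. *Q.E.D.*
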